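# A Short Proof of the Optimal Repair Theorem for Omega-regular Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair machine is a weighted Büchi transducer that rewrites the traces of a Kripke structure. In the product game of Dave, Krishna, Murali, and Trivedi, one player generates a trace. The other chooses, without lookahead, a rewriting and a run of a Büchi specification automaton on it. Their main result is that the optimal cost threshold of this game can be computed in NP ∩ co-NP for discounted-sum and average costs, and in P for supremum and limit-superior costs. We derive all four cases from one lemma and the classical theory of games without acceptance conditions. The lemma turns a mean-payoff game with a Büchi or parity condition into one ordinary mean-payoff game of polynomial size, by adding a register that the opponent may reset. Its proof examines one positional strategy for each player, and uses neither attractors nor induction over subgames. The NP ∩ co-NP bounds extend to parity automata as specifications, and the polynomial bounds extend to parity automata with a fixed number of priorities.

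## 1 Introduction

A system that violates an ω-regular specification can sometimes be corrected by rewriting its traces as they are produced. Dave, Krishna, Murali, and Trivedi [8] describe the available rewritings and their prices by a weighted transducer, called a *repair machine* (RM), and ask how small a budget suffices to repair every trace. The resulting game has an acceptance condition as well as a cost. Each of these objectives is well understood alone, and the difficulty is to meet them together. *This paper proves their repair synthesis theorems by converting the acceptance condition into costs.*

To see the difficulty, consider a sensor that must be calibrated infinitely often. In normal mode it runs for free and may switch to service mode. In service mode it is calibrated in every round, at cost 1. If the sensor can return to normal mode, increasingly rare calibrations give average cost 0. If it cannot, the optimal average is 1. Yet in both cases the specification can be met from either mode, and the unconstrained optimum from normal mode is 0. Solving the two objectives separately does not distinguish the cases.

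Our remedy is to let the opponent open an *audit* whenever he likes. While an audit is open, each non-accepting step incurs a large fine. The first accepting step closes the audit and earns a much larger bonus. The fines force the repairing player to make progress, and the bonuses keep the opponent from auditing forever.

**Example 1.** Start the sensor in normal mode with an audit open. To stop the fines, it must enter service mode. If it cannot return, the opponent never audits again and the average cost is 1. If it can return, it waits in normal mode for free, and every further audit is a net loss for the opponent. In both cases the ordinary mean-payoff game with audits has the correct value.

**Contributions.** We reprove Theorems 2–4 of [8] and keep their numbering. As in the product construction of [8], the repairing player chooses the run of the specification automaton as play proceeds. Section 3 explains why this convention is needed.

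- **One reduction.** Audits reduce mean-payoff games with a parity condition to ordinary mean-payoff games in polynomial time, preserving all finite values (Lemma 2).
- **Discounted and average costs.** For specifications given by Büchi or parity automata, the optimal threshold can be computed in NP ∩ co-NP (Theorems 2 and 3).
- **Supremum and limit superior.** For Büchi automata, and for parity automata with a fixed number of priorities, the optimal threshold can be computed in P (Theorem 4).

These proofs assume only Theorem 1, which concerns ordinary discounted and mean-payoff games. We do not revisit the two other problems of [8], impair verification and mask synthesis.

**Related Work.** Dave et al. [8] first solve a Büchi game and then treat each aggregator separately. For average costs they compare accepting cycles with cheap cycles co-accessible from them. Lemma 2 replaces both the Büchi solver and this cycle analysis. We retain their product construction in a modified form, their switching argument for discounted costs, and their idea of scanning the possible thresholds for the other two aggregators. They note that their first two bounds also follow from the implication games of Chatterjee, Henzinger, Otop, and Velner [6].

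Chatterjee, Henzinger, and Jurdziński [5] introduced mean-payoff parity games. Chatterjee and Doyen [3] placed them in NP ∩ co-NP by way of energy parity games. Bouyer et al. [2] gave a direct proof, using an induction to obtain a positional strategy for the opponent. The shortest earlier treatment of the Büchi case known to us is that of Chatterjee, Henzinger, and Svozil [4]. It alternates attractor computations with mean-payoff games on shrinking subarenas, and then interleaves two strategies. For general parity conditions, a recent preprint of OpenAI [14] uses an attractor recursion with quasipolynomially many mean-payoff queries. Our argument solves one explicitly given game and reads both players' strategies from its solution. We know of no earlier polynomial reduction of mean-payoff parity games to a single mean-payoff game.

The work closest in method is that of Anand et al. [1], who remove strong transition fairness from mean-payoff games by local gadgets with weights on two scales. The ingredients of our construction also have precedents. Encoding priorities by signed powers is due to Puri [16] and Jurdziński [10]. Resettable registers that record priorities appear in Lehtinen's register games [12]. Attending to the acceptance condition ever more rarely goes back to [5]. What we add is a register, reset by the opponent, that determines which signed powers are charged.

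## 2 Preliminaries

**Kripke Structures.** A Kripke structure $K$ has a finite set of states $S$, initial states $S_0$, a transition relation, and a labeling $\mathcal L:S\to\Sigma$, where $\Sigma=2^{AP}$. Its traces are the label sequences of infinite paths from $S_0$. We assume that every state has a successor, since states on no infinite path can be deleted. Sets of initial states are nonempty throughout.

**Omega-Regular Specifications.** The *top* of an infinite sequence of priorities from $\{1,\dots,d\}$ is the largest priority that occurs infinitely often. The sequence is *accepting* if its top is even. A *parity automaton* $B$ is a nondeterministic automaton over an alphabet $\Gamma$, with states $P$, initial states $P_0$, and a priority for each state. A run is accepting if its sequence of priorities is. A nondeterministic Büchi automaton (NBA) is the case $d=2$, with priority 2 on the final states. Since priorities can be renumbered, we count $d$ in unary.

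**Cost Aggregation Semantics.** For a cost sequence $c_0c_1\dots$ and a rational $0\le\lambda<1$, the four aggregators are

$$
\mathsf{DSum}=\sum_{i\ge0}\lambda^ic_i,\qquad
\mathsf{Mean}=\limsup_{t\to\infty}\frac1t\sum_{i<t}c_i,\qquad
\mathsf{Sup}=\sup_i c_i,\qquad
\mathsf{LimSup}=\limsup_{i\to\infty}c_i .
$$

Costs and $\lambda$ are written in binary.

**Quantitative Games.** An *arena* has finitely many vertices and *moves*. A move $e$ has a source vertex, an integer cost $c(e)$, and a nonempty set of target vertices. Every vertex is the source of some move. In each round, player Min picks a move at the current vertex, and player Max picks one of its targets as the next vertex.

Strategies may depend on the whole history. A strategy is *positional* if it depends only on the current vertex (for Min) or the current move (for Max).

A quantity can be *computed in* NP ∩ co-NP if some nondeterministic polynomial-time machine always has an accepting computation, and every accepting computation outputs a correct answer. Comparing the quantity with a given rational is then a decision problem in NP ∩ co-NP. A polynomial-time algorithm that calls such machines is again such a machine.

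**Theorem 1 ([9, 17, 19]).** *Let $\mathcal C\in\{\mathsf{DSum},\mathsf{Mean}\}$ and let $v$ be a vertex of an arena. There are a rational $\nu$, the* ordinary value *of $v$, and positional strategies $\sigma$ for Min and $\chi$ for Max such that*

- *every play from $v$ that follows $\sigma$ has $\mathcal C\le\nu$, and*
- *every play from $v$ that follows $\chi$ has $\mathcal C\ge\nu$.*

*The value and such strategies can be computed in* NP ∩ co-NP. *For $\mathsf{Mean}$ they can also be computed in time polynomial in the size of the arena and the largest absolute cost.*

Appendix A relates this statement to the usual turn-based formulation.

A *parity arena* $G$ is an arena with nonnegative costs in which each move also has a priority in $\{1,\dots,d\}$. The *payoff* of a play is its aggregated cost if its sequence of priorities is accepting, and $\infty$ otherwise. We write $\mathrm{Val}_{\mathcal C}(G,v)$ for the infimum, over strategies of Min, of the supremum of the payoffs of plays from $v$ that follow the strategy. We write $\mathrm{Win}(G)$ for the set of vertices from which Min can force an accepting play.

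## 3 Problem Definition

**Definition 1 (Repair Machine).** A repair machine $T$ has a finite set of states $Q$, initial states $Q_0$, final states $Q_f$, an aggregator $\mathcal C$, and a finite set of transitions $\Delta\subseteq Q\times\Sigma\times Q\times\Gamma^*\times\mathbb N$. The transition $(q,a,q',w,c)$ rewrites the letter $a$ to the word $w$ at cost $c$. We call $T$ a $\mathcal C$-RM.

**Definition 2 (Repair Synthesis).** In the *repair game* on $K$, $T$, and $B$, Max picks $s_0\in S_0$, and then Min picks $q_0\in Q_0$ and $p_0\in P_0$. In round $i$:

1. Min picks a transition $(q_i,\mathcal L(s_i),q_{i+1},w_i,c_i)$ of $T$ and a path of $B$ labeled $w_i$ from $p_i$ to some $p_{i+1}$.
2. Max picks a successor $s_{i+1}$ of $s_i$.

The play is *successful* if Min is never stuck, $Q_f$ is visited infinitely often, and the chosen paths form an infinite accepting run of $B$. Its payoff is $\mathcal C(c_0c_1\dots)$ if it is successful, and $\infty$ otherwise. The *optimal threshold* $\tau^*$ is the infimum of the bounds on the payoff that Min can guarantee.

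Thus Min pays for the run of $T$ that she plays, and she resolves the nondeterminism of $B$ as she goes. Both conventions are those of the product game on which [8] computes $\tau^*$.

If $B$ is deterministic, the condition on its run says exactly that the output belongs to $L(B)$. Every ω-regular language has a deterministic parity automaton [15], so our results cover this membership requirement for every ω-regular language presented in that way.

For an arbitrary NBA, requiring only membership in $L(B)$, as the problem statement in [8] does, gives a different problem from the product game. That problem is PSPACE-hard even when all costs are zero (Appendix B). The stated bounds cannot hold for it unless NP = PSPACE.

## 4 Repair Synthesis

We first write the repair game as a parity arena and then remove its acceptance condition. The three theorems follow.

### 4.1 The Product Arena

To combine the acceptance conditions of $T$ and $B$, we store the largest priority of $B$ seen since the last visit to $Q_f$, and emit it at the next visit.

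**Definition 3.** The parity arena $G^\times$ has the vertices $S\times Q\times P\times\{1,\dots,d\}$ and a sink $\bot$. Every vertex has a *resigning* move with cost 0, priority 1, and sole target $\bot$.

The other moves at $(s,q,p,h)$ are as follows. Take a transition $(q,\mathcal L(s),q',w,c)$ of $T$ and a pair $(p',j)$ such that $B$ has a path labeled $w$ from $p$ to $p'$ on which the largest priority of a state entered is $j$. For the empty path, put $j=1$. These data give a move of cost $c$, where $s'$ ranges over the successors of $s$:

- if $q'\in Q_f$, it has priority $\max(h,j)$ and targets $(s',q',p',1)$;
- if $q'\notin Q_f$, it has priority 1 and targets $(s',q',p',\max(h,j))$.

**Lemma 1.** *The arena $G^\times$ can be built in polynomial time, and*

$$
\tau^*=\max_{s\in S_0}\ \min_{q\in Q_0,\ p\in P_0}\mathrm{Val}_{\mathcal C}\bigl(G^\times,(s,q,p,1)\bigr).
$$

The routine verification is in Appendix C. It remains to compute the values of $G^\times$.

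### 4.2 Removing the Acceptance Condition

We add a register $r$ that holds the largest even priority played since the last reset. Only priorities above $r$ incur a fine or earn a bonus. In the Büchi case, $r=0$ means that an audit is open and $r=2$ means that it is closed.

**Definition 4 (Audited Arena).** Let $G$ be a parity arena with $n$ vertices and costs in $\{0,\dots,W\}$. Put

$$N=n(d+1),\qquad M=N(W+1).$$

The arena $\widehat G$ has the $N$ vertices $(v,r)$ with $0\le r\le d$. Each move $e$ at $v$, of priority $k$, has a copy at $(v,r)$:

| Case | Cost of the copy | New register $r'$ |
|---|---|---|
| $k\le r$ | $c(e)$ | $r$ |
| $k>r$ and $k$ odd (a *fine*) | $c(e)+M^k$ | $r$ |
| $k>r$ and $k$ even (a *bonus*) | $c(e)-M^k$ | $k$ |

For every target $u$ of $e$, the copy has the targets $(u,r')$ and $(u,0)$. Thus Max may keep the register or *reset* it. Copies with $k>r$ are called *audited*.

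The costs have $O(d\log M)$ bits, so $\widehat G$ can be built in polynomial time. It is played as an ordinary mean-payoff game. We refer to the priorities of its moves only in the analysis.

**Lemma 2.** *Let $\nu$ be the ordinary $\mathsf{Mean}$-value of $(v,0)$ in $\widehat G$. Then*

$$
\mathrm{Val}_{\mathsf{Mean}}(G,v)=\begin{cases}\nu&\text{if }\nu\le W,\\ \infty&\text{if }\nu>W.\end{cases}
$$

*If $\nu\le W$, Min can guarantee payoff at most $\nu$ in $G$. For every $\varepsilon>0$, she can guarantee at most $\nu+\varepsilon$ with finite memory.*

*Proof.* Take $\sigma$ and $\chi$ from Theorem 1 for the vertex $(v,0)$. Each bonus raises the register, so a stretch of play without resets contains at most $d$ bonuses. In particular $\nu\ge0$, because Max may choose never to reset.

**Claim.** *Suppose that a play from $(v,0)$ has top priority $k$, and that its register is below $k$ infinitely often. If the play follows $\sigma$ and $\nu\le W$, then $k$ is even. If it follows $\chi$, then $k$ is odd.*

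From some round on, no priority exceeds $k$. From then on, a register below $k$ stays below $k$ until the next move of priority $k$, and that move is audited. Hence some audited move of priority $k$ is played twice in this part of the play. Removing inner loops between the two occurrences leaves a cycle of at most $N$ rounds that contains this move and no priority above $k$.

On this cycle the original costs sum to a number in $[0,NW]$. All adjustments of size $M^k$ have the same sign, and the others have size at most $M^{k-1}$. Since

$$M^k-(N-1)M^{k-1}\ \ge\ M-N+1\ >\ NW,$$

the cycle has mean cost above $W$ if $k$ is odd, and below $0$ if $k$ is even. Follow the given play until it reaches the cycle, and then repeat the cycle forever. The new play follows the same positional strategy. A mean above $W\ge\nu$ is impossible under $\sigma$, and a mean below $0\le\nu$ is impossible under $\chi$. This proves the claim.

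*Lower bound.* In $G$, let Max maintain the register in his memory and follow $\chi$. Suppose that the resulting play is accepting, with top priority $k$. By the claim, the register is eventually at least $k$, so only finitely many moves are audited. The mean cost in $G$ therefore equals the mean cost in $\widehat G$, which is at least $\nu$. Thus $\mathrm{Val}_{\mathsf{Mean}}(G,v)\ge\nu$. Finite payoffs in $G$ are at most $W$, so the value is $\infty$ if $\nu>W$.

*Upper bound.* Suppose that $\nu\le W$. In $G$, let Min maintain the register and follow $\sigma$, pretending that Max resets exactly after rounds $1,4,9,16,\dots$. The register is 0 infinitely often, so the play is accepting by the claim. The first $t$ rounds contain at most $d(\sqrt t+1)$ bonuses, and fines only increase the cost in $\widehat G$. Over these rounds,

$$\text{cost in }G\ \le\ \text{cost in }\widehat G\ +\ d(\sqrt t+1)M^d .$$

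Dividing by $t$ shows that the mean cost in $G$ is at most $\nu$.

If Min instead pretends that Max resets every $m$ rounds, she needs only finite memory. The same argument then gives acceptance and mean cost at most $\nu+dM^d/m$. ∎

The lemma also solves the game without costs.

**Corollary 1.** *The set $\mathrm{Win}(G)$, with a finite-memory winning strategy from each of its vertices, can be computed in* NP ∩ co-NP, *and in* P *for fixed $d$.*

*Proof.* Set all costs to 0, so that $W=0$. By Lemma 2, $v\in\mathrm{Win}(G)$ exactly when $(v,0)$ has ordinary value 0. The costs in $\widehat G$ have absolute value at most $N^d$, so Theorem 1 gives both bounds. For the strategies, take $m=1$ in the last paragraph of the preceding proof. ∎

### 4.3 Optimal Threshold for DSum-RMs

Under discounting, Min can postpone the acceptance condition at almost no cost, provided that she stays in the winning region. This argument is from [8].

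**Theorem 2.** *For a $\mathsf{DSum}$-RM and a Büchi or parity automaton $B$, the optimal threshold $\tau^*$ can be computed in* NP ∩ co-NP, *by solving the ordinary discounted game on the winning region of $G^\times$. If $\tau^*<\infty$, then for every $\varepsilon>0$ Min can guarantee $\tau^*+\varepsilon$ with finite memory.*

*Proof.* Compute $U=\mathrm{Win}(G^\times)$ by Corollary 1. Outside $U$ the value is $\infty$. Call a move *safe* if its source and all its targets lie in $U$. Acceptance does not depend on finite prefixes, so a strategy that forces acceptance plays only safe moves. In particular, the safe moves form an arena on $U$. If $\nu$ is the ordinary value of $v$ in this arena, it also follows that $\mathrm{Val}_{\mathsf{DSum}}(G^\times,v)\ge\nu$.

Conversely, let Min play optimally in this arena for $t$ rounds and then switch to a strategy from Corollary 1. The play is accepting. Its cost is at most $\nu+\lambda^tW/(1-\lambda)$, where $W$ is the largest cost of a move. Letting $t$ grow shows that the value is $\nu$. Theorem 1 and Lemma 1 finish the proof. ∎

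### 4.4 Optimal Threshold for Mean-RMs

For average costs, the audited arena gives the answer directly.

**Theorem 3.** *For a $\mathsf{Mean}$-RM and a Büchi or parity automaton $B$, the optimal threshold $\tau^*$ can be computed in* NP ∩ co-NP, *by solving one ordinary mean-payoff game. If $\tau^*<\infty$, Min can guarantee $\tau^*$, and for every $\varepsilon>0$ she can guarantee $\tau^*+\varepsilon$ with finite memory.*

*Proof.* Compute the ordinary values of $\widehat{G^\times}$ by Theorem 1, and replace those above $W$ by $\infty$. By Lemma 2, the results at the vertices $(v,0)$ are the values of $G^\times$, and Min has the stated strategies. Apply Lemma 1. ∎

### 4.5 Optimal Thresholds for Sup-RMs and LimSup-RMs

For these aggregators, a bound on the cost can be made part of the acceptance condition.

**Theorem 4.** *Let $B$ be a Büchi automaton, or a parity automaton with a fixed number of priorities. For $\mathsf{Sup}$-RMs and $\mathsf{LimSup}$-RMs, the optimal threshold $\tau^*$ can be computed in* P, *together with a strategy that guarantees it when it is finite.*

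*Proof.* For each cost $\tau$ that occurs in $G^\times$, form $G_\tau$ by changing the moves that cost more than $\tau$:

- for $\mathsf{Sup}$, delete them (every vertex keeps its resigning move);
- for $\mathsf{LimSup}$, give them the least odd priority above $d$.

In both cases, the accepting plays of $G_\tau$ are exactly the plays of $G^\times$ with payoff at most $\tau$. Every finite payoff is the cost of some move. Hence the value of $v$ is the least such $\tau$ with $v\in\mathrm{Win}(G_\tau)$, or $\infty$ if there is none. Apply Corollary 1 to each of these polynomially many arenas, and then apply Lemma 1. ∎

## 5 Conclusion

The repair synthesis bounds of [8] follow from one conversion of acceptance into cost. Under Max's optimal positional strategy, an accepting play is audited only finitely often, so its mean cost is unchanged. Under Min's, when the value is finite, rare imaginary resets enforce acceptance at a vanishing price.

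Lemma 2 applies to all mean-payoff parity games (Appendix A), so algorithms for ordinary mean-payoff games transfer to them after a polynomial increase in input size. Recent preprints of Lu, Xiao, and Fang [13] and of Comin [7], building on work of OpenAI, give polynomial-time algorithms for ordinary mean-payoff games. Our proofs do not rely on them. Combined with Lemma 2, either algorithm places mean-payoff parity games, and the computation in Theorem 3, in P.

## Appendix A. Details from Section 2

**Theorem 1 for Mean.** Regard the vertices of an arena as Min's positions and its moves as Max's positions. Put the cost of a move on the edge that enters it and on all edges that leave it. This gives a turn-based game with the same mean costs and the same positional strategies.

Positional determinacy for such games is proved in [9], and both complexity bounds in [19]. The nondeterministic algorithm guesses $\sigma$ and $\chi$, computes what each guarantees by Karp's cycle-mean algorithm [11], and accepts if the two numbers agree.

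**Theorem 1 for DSum.** We discount once per round, so we recall Shapley's argument [17] in that form. The right side of

$$x(v)=\min_{e\text{ at }v}\Bigl(c(e)+\lambda\max_{u\text{ target of }e}x(u)\Bigr)$$

is a contraction in the maximum norm. The system therefore has a unique solution $x$. Let $\sigma$ and $\chi$ attain its minima and maxima.

Along a play that follows $\sigma$ we have $x(v_i)\ge c_i+\lambda x(v_{i+1})$. Along a play that follows $\chi$ the reverse inequality holds. Multiplying by $\lambda^i$ and summing gives both guarantees, with $\nu=x(v_0)$.

To compute $x$, guess $\sigma$ and $\chi$, solve the nonsingular linear system $x(v)=c(\sigma(v))+\lambda x(\chi(\sigma(v)))$, and check that the guessed choices attain the minima and maxima.

**Turn-based games as arenas.** Conversely, take a turn-based game with weights and priorities on its edges. Adding a constant makes the weights nonnegative and shifts all mean costs by that constant. Use the edges as the vertices of a parity arena, and give every move at an edge $f$ the weight and priority of $f$. If Min owns the head of $f$, there is one move for each outgoing edge, with that edge as its sole target. If Max owns it, there is one move with all outgoing edges as targets. Plays and strategies correspond, so Lemma 2 applies.

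## Appendix B. Details from Section 3

Consider the variant in which $B$ is an NBA and Min need only produce an output in $L(B)$, without choosing a run. Let $\Sigma=\Gamma$ have two letters. Let $K$ have one initial state for each letter and all four transitions. Let $T$ have a single state, initial and final, which copies every letter at cost 0.

Max can generate every word, and Min has no choices. For each of the four aggregators, the threshold is therefore 0 if $L(B)=\Sigma^\omega$ and $\infty$ otherwise. Universality of NBAs is PSPACE-complete [18], so this variant is PSPACE-hard.

## Appendix C. Proof of Lemma 1

For a state $p$ and an output word $w$, the possible pairs $(p',j)$ are computed by reading $w$ one letter at a time from the set $\{(p,1)\}$. At most $|P|d$ pairs are kept at each step. Hence $G^\times$ can be built in polynomial time.

A choice of Min in the repair game determines a move of $G^\times$. Conversely, a non-resigning move determines a choice in the repair game once we fix a witnessing path of $B$ for it. The costs and Max's options are the same in both games. Resigning has payoff $\infty$, as does being stuck.

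It remains to check that a play without resignation is accepting exactly when the corresponding repair play is successful. If $Q_f$ is visited finitely often, all late priorities are 1, and both conditions fail. Otherwise, the visits to $Q_f$ cut the play into finite blocks. The last move of each block carries the largest priority of a state of $B$ entered during that block, or 1 if none is entered. All other moves have priority 1. So the top of the play is 1 if the output is finite, and equals the top of the run of $B$ if the output is infinite. The two conditions agree in both cases.

Once the initial states are fixed, Min can therefore guarantee the same payoffs in both games. Max chooses $s_0$ before Min chooses $q_0$ and $p_0$, which gives the stated formula. ∎
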